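\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Copt}{C^*_{\max}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Short proofs for three-machine proportionate mixed shop scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a mixed shop, flow-shop jobs and open-shop jobs share the same machines.
The problem $M3 \mid prpt \mid C_{\max}$ asks for the minimum makespan on three machines when the three operations of each job are equally long.
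Liu et al.\ [arXiv:1809.05745] gave a $4/3$-approximation algorithm for it, and fully polynomial-time approximation schemes (FPTASs) for two cases:
some largest job is a flow-shop job, or there is exactly one open-shop job.
They also proved the second case NP-hard.
We give short, elementary proofs of all four results.
Cutting a schedule at the middle operation of a largest job yields an exact formula for the optimum in both cases, without rearranging an optimal schedule.
One dynamic program approximates both formulas, and no knapsack algorithm is invoked.
For $n$ jobs, the $4/3$-approximation takes $O(n)$ time, and each of the two schemes takes $O(n+\epsilon^{-2}\min\{n,1/\epsilon\})$ time.
\end{abstract}

\section{Introduction}

An instance of the three-machine proportionate mixed shop problem, $M3 \mid prpt \mid C_{\max}$ in the notation of \cite{GLL79},
has machines $M_1,M_2,M_3$ and a set $\cJ=\{J_1,\ldots,J_n\}$ of jobs,
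divided into a set $\cF$ of \emph{flow-shop jobs} and a set $\cO$ of \emph{open-shop jobs}.
The job $J_i$ has a \emph{size} $p_i>0$ and requires one uninterrupted operation of length $p_i$ on each machine.
A flow-shop job must visit $M_1,M_2,M_3$ in this order, whereas the route of an open-shop job is ours to choose.
Operations that share a job or a machine may not overlap.
We seek a schedule of minimum makespan, and write $\Copt$ for that minimum.

With two machines, the mixed shop is polynomially solvable even for arbitrary processing times \cite{MIN85,Str91}.
Our problem is polynomially solvable if $\cO=\emptyset$ \cite{CT81}.
If $\cF=\emptyset$, it is NP-hard \cite{LB87}, and Sevastyanov \cite{Sev19} solved it in pseudo-polynomial time.
For general instances, Koulamas and Kyparisis \cite{KK15} obtained the ratio $5/3$, with an additive error of at most twice the largest size.

Liu et al.\ \cite{LCD18} lowered the ratio to $4/3$.
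When some largest job is a flow-shop job, their Theorem~3.7 gives an FPTAS with running time
\[
O\bigl(n\min\{\log n,\log(1/\epsilon)\}+\epsilon^{-2}\log(1/\epsilon)\min\{n,\epsilon^{-1}\log(1/\epsilon)\}\bigr).
\]
For the remaining instances, their Theorem~4.1 gives a $4/3$-approximation in $O(n\log n)$ time.
For instances with one open-shop job, they proved NP-hardness (Theorem~5.1) and gave an FPTAS whose time bound is $n$ times the one above (Theorem~6.7).
We know of no other proofs of these theorems.

Here we prove all four more simply.
The time bound for both schemes becomes $O(\tau)$, where
\[
\tau=n+\epsilon^{-2}\min\{n,1/\epsilon\},
\]
which removes the logarithms and, for the second scheme, the extra factor $n$.
The simplification comes from three changes.
\begin{itemize}
\item We cut a schedule at the middle operation of a largest job, \emph{on whichever machine that operation lies}.
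Counting loads then covers all six routes of the job.
This replaces the exchange arguments of \cite[Lemmas~6.2--6.4]{LCD18}.
\item We give every group of jobs a time window at least as long as the largest job.
Feasibility can then be read from a table of start times, whatever the order inside each group.
\item We find the exact optimum first and approximate afterwards.
The formulas depend in a Lipschitz way on the total and the largest size of one subset, so any nearby subset will do.
This replaces the two case analyses that combine \textsc{Min-Knapsack} with \textsc{Max-Knapsack} \cite[Lemmas~3.3--3.6, 6.5 and 6.6]{LCD18}.
\end{itemize}

Several ingredients are due to \cite{LCD18}: the machine orders of our two schedules, the two expressions in Lemma~\ref{lem:one}, and the instance used for NP-hardness.
The cut is also made there when the middle machine is $M_2$ (in Lemmas~3.4 and~6.4).
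Our dynamic program adapts the technique of Ibarra and Kim \cite{IK75}.

Section~2 contains three lemmas on which everything else rests.
Section~3 gives the first FPTAS and Section~4 the $4/3$-approximation.
For one open-shop job, Section~5 proves NP-hardness and Section~6 gives the FPTAS.
Section~7 comments on what is left open.

\section{Preliminaries}

For $\cX\subseteq\cJ$, let $P(\cX)$ be the total size and $\mu(\cX)$ the largest size of its jobs, both zero if $\cX=\emptyset$.
Put $H(\cX)=P(\cX)+\mu(\cX)$.
Parts of a partition may be empty.
We assume without loss of generality that $0<\epsilon\le 1/2$, and count arithmetic operations, including rounding, at unit cost.

Fix a largest job $J^*$, taken from $\cF$ if possible, and let $m$ be its size.
Clearly $\Copt\ge\max\{3m,P(\cJ)\}$.
The function
\[
f(x)=\max\{m,x\}
\]
satisfies
\begin{equation}\label{eq:f}
f(x)\le f(x+d)\le f(x)+d\qquad\text{for all } d\ge0.
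\end{equation}

To run a set $\cX$ as a \emph{block} with start times $(s_1,s_2,s_3)$,
fix any order of $\cX$ and process the jobs back to back in that order on each $M_i$, beginning at time $s_i$.
Each job of $\cX$ then has start times $(s_1+d,s_2+d,s_3+d)$ for some $d$.
So no job overlaps itself if the $s_i$ differ pairwise by at least $\mu(\cX)$, and the flow-shop route is respected if also $s_1\le s_2\le s_3$.

\begin{lemma}[Cyclic schedule]\label{lem:cyc}
Given a partition $\{\cA,\cB,\cC\}$ of $\cJ$ with $\cF\subseteq\cC$,
one can build in $O(n)$ time a schedule of makespan at most $f(P(\cA))+f(P(\cB))+f(P(\cC))$.
\end{lemma}
\begin{proof}
Call the three summands $a,b,c$, and run the parts as blocks with the following start times.
\[
\begin{array}{c|ccc}
 & M_1 & M_2 & M_3\\ \hline
\cA & b+c & 0 & b\\
\cB & c & a+c & 0\\
\cC & 0 & a & a+b
\end{array}
\]
On each machine the blocks lie in three windows, of lengths $a,b,c$, that tile $[0,a+b+c]$.
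The entries of each row differ pairwise by at least $\min\{a,b,c\}\ge m$, and those of the last row increase.
\end{proof}

Now take any feasible schedule, and suppose that $J^*$ visits $M_\alpha,M_\beta,M_\gamma$ in this order.
Let $\cX$ and $\cY$ be the sets of jobs that the middle machine $M_\beta$ processes before and after $J^*$, respectively.
Write the makespan as $s+m+t$, where $s$ is the start time of $J^*$ on $M_\beta$.

\begin{lemma}[Cut]\label{lem:cut}
With this notation:
\begin{enumerate}
\item[(i)] $s\ge f(P(\cX))$ and $t\ge f(P(\cY))$.
\item[(ii)] If $\alpha<\beta$, then $s\ge P(\cX\cap\cF)+f(P(\cX\cap\cO))$.\\
If $\beta<\gamma$, then $t\ge P(\cY\cap\cF)+f(P(\cY\cap\cO))$.
\item[(iii)] If $\beta=2$, then $s\ge f(H(\cX\cap\cF))$ and $t\ge f(H(\cY\cap\cF))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Reversing time and exchanging $M_1$ with $M_3$ preserves feasibility and turns the claims on $t$ into those on $s$.
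We prove the latter.

(i) During $[0,s]$, the machine $M_\alpha$ processes $J^*$ and the machine $M_\beta$ processes $\cX$.

(ii) If $\alpha<\beta$, then during $[0,s]$ the machine $M_\alpha$ processes $\cX\cap\cF$ as well as $J^*$.
Hence $s\ge P(\cX\cap\cF)+m$. Combine this with $s\ge P(\cX)$.

(iii) As $s\ge m$, we need only the classical two-machine flow-shop bound $s\ge H(\cX\cap\cF)$, and may assume $\cX\cap\cF\ne\emptyset$.
Let a largest job $J$ of $\cX\cap\cF$ finish on $M_1$ at time $u$.
Every job of $\cX\cap\cF$ is processed on $M_1$ within $[0,u]$ or on $M_2$ within $[u,s]$, and for $J$ both hold.
Adding the two loads gives the bound.
\end{proof}

The last lemma finds a few subsets that approximately represent all subsets.

\begin{lemma}[Representatives]\label{lem:rep}
Given $\cZ\subseteq\cJ$, one can compute in $O(\tau)$ time a family $\cL$ of subsets of $\cZ$, with their values of $P$ and $\mu$,
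such that for every $\cY\subseteq\cZ$ some $\cY'\in\cL$ satisfies
\[
|P(\cY')-P(\cY)|+|\mu(\cY')-\mu(\cY)|\le\epsilon P(\cZ).
\]
Any one member of $\cL$ can be written out in $O(n)$ time.
\end{lemma}
\begin{proof}
Put $\delta=\epsilon P(\cZ)/2$.
Call a job of $\cZ$ \emph{small} if its size is at most $\delta$, and let $K_1,\ldots,K_k$ be the other jobs of $\cZ$ in nondecreasing order of size.
Then $k\le\min\{n,2/\epsilon\}$.
Order the small jobs arbitrarily and let $\cL_0$ consist of all prefixes of this order, including the empty one.
In round $r=1,\ldots,k$, group the sets $\cX\in\cL_{r-1}$ by the value of $\lfloor kP(\cX)/\delta\rfloor$ and keep one set from each group.
Let $\cL_r$ consist of the kept sets, each with and without $K_r$.
Output $\cL=\cL_0\cup\cdots\cup\cL_k$.

Given $\cY$, start with a prefix whose total is within $\delta$ of the total of the small jobs of $\cY$.
If $\cY$ has only small jobs, this prefix serves as $\cY'$, since both values of $\mu$ lie in $[0,\delta]$.
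Otherwise let $h$ be the largest index with $K_h\in\cY$.
In each round $r\le h$, replace the current set by the one kept from its group, and add $K_r$ if $K_r\in\cY$.
A replacement changes the total by at most $\delta/k$, so we reach $\cY'\in\cL_h$ with $|P(\cY')-P(\cY)|\le2\delta$.
Moreover, $K_h$ is a largest job of both $\cY$ and $\cY'$.

Store each set as its values of $P$ and $\mu$, a pointer to the set it came from, and the job added, if any.
Since $|\cL_0|\le n+1$ and each round has $O(k/\epsilon)$ possible groups, the time is $O(n+k^2/\epsilon)=O(\tau)$.
\end{proof}

\section{An FPTAS when a largest job is a flow-shop job}

\begin{lemma}\label{lem:flow}
If $J^*\in\cF$, then $\Copt=\min_{\cA\subseteq\cO}\Phi(\cA)$, where
\[
\Phi(\cA)=P(\cF)+f(P(\cA))+f(P(\cO)-P(\cA)).
\]
\end{lemma}
\begin{proof}
As $P(\cF)\ge m$, the cyclic schedule for $\{\cA,\cO\setminus\cA,\cF\}$ has makespan at most $\Phi(\cA)$.
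Conversely, every schedule has $(\alpha,\beta,\gamma)=(1,2,3)$, so both bounds of Lemma~\ref{lem:cut}(ii) apply.
Their sum gives $s+m+t\ge\Phi(\cX\cap\cO)$.
\end{proof}

\begin{theorem}\label{thm:flow}
If some largest job is a flow-shop job, then a schedule for $M3\mid prpt\mid C_{\max}$
of makespan less than $(1+\epsilon)\Copt$ can be found in $O(\tau)$ time.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:rep} to $\cZ=\cO$, choose $\cA\in\cL$ minimizing $\Phi$, and output its cyclic schedule.
When $P(\cA)$ changes by $d$, the last two terms of $\Phi$ move in opposite directions, each by at most $|d|$, by \eqref{eq:f}.
So $\Phi$ changes by at most $|d|$.
By Lemma~\ref{lem:flow}, the representative of a minimizer of $\Phi$ therefore has value at most $\Copt+\epsilon P(\cO)<(1+\epsilon)\Copt$.
\end{proof}

\section{A $4/3$-approximation for all instances}

\begin{theorem}\label{thm:43}
For every instance of $M3\mid prpt\mid C_{\max}$, a schedule of makespan at most $\Copt+m\le\frac43\Copt$ can be found in $O(n)$ time.
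\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:cyc} with $\cB=\emptyset$ and $\cC=\cJ\setminus\cA$.
If $J^*\in\cO$, take $\cA=\{J^*\}$. The makespan is at most
\[
2m+f(P(\cJ)-m)=\max\{2m,P(\cJ)\}+m\le\Copt+m.
\]
If $J^*\in\cF$, take $\cA=\cO$.
The makespan is at most $P(\cF)+f(P(\cO))+m$, which is at most $\Copt+m$ by Lemma~\ref{lem:flow}, since $f(x+y)\le f(x)+f(y)$.
Finally, $m\le\Copt/3$.
\end{proof}

\begin{remark}
This algorithm attains the ratio $4/3$.
On two open-shop jobs of size $2$ and two flow-shop jobs of size $1$, it returns makespan $8$.
Placing one open-shop job in each of $\cA$ and $\cB$ gives the optimal makespan $6$.
\end{remark}

\section{The optimum and NP-hardness for one open-shop job}

\begin{lemma}\label{lem:one}
If $\cO=\{J^*\}$, then $\Copt$ is the least of the numbers
\[
T_0=2m+f(P(\cF))\qquad\text{and}\qquad T(\cX,\cY)=f(H(\cX))+m+f(H(\cY)),
\]
where $\{\cX,\cY\}$ ranges over the bipartitions of $\cF$.
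A schedule of makespan at most $T_0$, or at most $T(\cX,\cY)$ for a given bipartition, can be built in $O(n)$ time.
\end{lemma}
\begin{proof}
For $T_0$, use the cyclic schedule for $\{\{J^*\},\emptyset,\cF\}$.
For $T(\cX,\cY)$, put $a=f(H(\cX))$ and $b=f(H(\cY))$, and run three blocks with the following start times.
\[
\begin{array}{c|ccc}
 & M_1 & M_2 & M_3\\ \hline
\cX & 0 & a-P(\cX) & a+m-P(\cX)\\
\cY & a & a+m & a+m+b-P(\cY)\\
\{J^*\} & a+b & a & 0
\end{array}
\]
On each machine the blocks lie in three windows, of lengths $a,b,m$, that tile $[0,a+m+b]$.
The orders are $\langle\cX,\cY,J^*\rangle$ on $M_1$, $\langle\cX,J^*,\cY\rangle$ on $M_2$, and $\langle J^*,\cX,\cY\rangle$ on $M_3$.
The first row increases by $a-P(\cX)\ge\mu(\cX)$ and then by $m$.
The second increases by $m$ and then by $b-P(\cY)\ge\mu(\cY)$.
The third decreases by $b\ge m$ and then by $a\ge m$.
So the schedule is feasible.

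Conversely, apply Lemma~\ref{lem:cut} to any schedule. Its sets $\cX$ and $\cY$ partition $\cF$.
If $\beta=2$, then (iii) gives $s+m+t\ge T(\cX,\cY)$.
If $\beta=3$, then $\alpha<\beta$, so (ii), (i) and \eqref{eq:f} give
\[
s+m+t\ge\bigl(P(\cX)+m\bigr)+m+f(P(\cY))\ge T_0.
\]
If $\beta=1$, then $\beta<\gamma$, and the same bound holds with $\cX$ and $\cY$ exchanged.
\end{proof}

\begin{theorem}\label{thm:hard}
The problem $M3\mid prpt\mid C_{\max}$ is NP-hard even when there is exactly one open-shop job and it is strictly larger than every flow-shop job.
\end{theorem}
\begin{proof}
The NP-complete problem \textsc{Partition} \cite{GJ79} asks whether positive integers $x_1,\ldots,x_r$ with sum $2B$ can be split into two groups of sum $B$.
Create flow-shop jobs of sizes $x_1,\ldots,x_r$, two extra flow-shop jobs of size $2B$, and one open-shop job of size $m=5B$.
Then $T_0=16B$.
By Lemma~\ref{lem:one}, $\Copt\le15B$ if and only if $\cF$ splits into two parts that both have $H\le5B$.
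A part with both extra jobs has $H\ge6B$.
For a part with exactly one, $H$ equals $4B$ plus the sum of its $x_i$.
Hence such a split exists if and only if the answer to \textsc{Partition} is yes.
\end{proof}

\section{An FPTAS for one open-shop job}

\begin{theorem}\label{thm:one}
If there is exactly one open-shop job, then a schedule for $M3\mid prpt\mid C_{\max}$
of makespan less than $(1+\epsilon)\Copt$ can be found in $O(\tau)$ time.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:flow} covers $J^*\in\cF$, and the case $\cF=\emptyset$ is trivial.
So let $\cO=\{J^*\}$, and let $J_1$ be a largest flow-shop job.
Since $T(\cX,\cY)$ is symmetric, we may require $J_1\in\cX$ in Lemma~\ref{lem:one}.
Then $\cY$ ranges over the subsets of $\cZ=\cF\setminus\{J_1\}$, and
\[
T(\cF\setminus\cY,\cY)=f\bigl(p_1+P(\cF)-P(\cY)\bigr)+m+f\bigl(P(\cY)+\mu(\cY)\bigr).
\]
As in Theorem~\ref{thm:flow}, changing either $P(\cY)$ or $\mu(\cY)$ by $d$ changes the right-hand side by at most $|d|$.
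Apply Lemma~\ref{lem:rep} to $\cZ$.
The least of $T_0$ and the values $T(\cF\setminus\cY,\cY)$ with $\cY\in\cL$ is then at most $\Copt+\epsilon P(\cZ)<(1+\epsilon)\Copt$.
Output the corresponding schedule of Lemma~\ref{lem:one}.
\end{proof}

\section{Concluding remarks}

We derived the four theorems of Liu et al.\ \cite{LCD18} from two explicit schedules, one cut and one dynamic program.
They also asked whether the whole problem has an FPTAS.
We do not settle that question, but the cut shows where its difficulty lies.
Let $J^*\in\cO$, with any number of other open-shop jobs.
If a schedule has $\alpha<\beta$, then by Lemma~\ref{lem:cut} and \eqref{eq:f}
the cyclic schedule for $\{\{J^*\},\,\cX\cap\cO,\,(\cX\cap\cF)\cup\cY\}$ is at least as short.
The case $\beta<\gamma$ is symmetric.
Thus a schedule can beat every cyclic schedule only if $J^*$ follows the route $M_3,M_2,M_1$.

\end{document}
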